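\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\close}{\approx_{\epsilon,\delta}}

\begin{document}

\title{\bf Individual Differential Privacy Without Noise:\\ Secret Sign Random Projections of\\ Sparsely Independent Records}
\author{Claude}
\date{Autonomous unpublished manuscript}
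\maketitle

\begin{abstract}
\noindent We prove that quantizing a secret random projection can take the place of adding noise. The algorithm, \textbf{Secret-SignRP}, is ordinary SimHash. It releases $k$ sign bits for each of $n$ records in $\R^p$, keeps its Gaussian matrix secret, and flips no bit. Secret real-valued projections are known to be private on well-conditioned data, but they lose all privacy once $n>p$. Signs pass this barrier, because they only require the absence of \emph{short} linear dependencies.

\vspace{0.1in}
\noindent Suppose a record of norm $R$ lies at distance at least $\tau$ from the span of any $m-1$ other records, where $m\ge\log(3k/\delta)$, and put $N=1+n/m$. The other records are otherwise arbitrary. For $\delta\le1/4$ and $\epsilon\le\log(1/\delta)$, every change of length $\beta$ in this record is $(\epsilon,\delta)$-indistinguishable if
\[
k\lesssim\frac{\epsilon^2\tau R}{N\beta^2\log(1/\delta)}\qquad\text{and}\qquad \beta\lesssim\frac{\epsilon\tau}{N\log^{3/2}(k/\delta)}.
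\]
When all records qualify, this is individual differential privacy (iDP) at the given database. The theorem extends to multi-bit quantizers and to changes spread over many records. Adding a private, computationally expensive test of the assumption gives \textbf{PTR-SignRP}, which satisfies standard differential privacy.

\vspace{0.1in}
\noindent We also give an attack on every database with $n\ge8p$. For uniformly random data in $[-1,1]^p$ the two bounds meet: the threshold for iDP is $\beta^2nk\log(1/\delta)\asymp\epsilon^2p^2$. This holds for $\beta,\epsilon\le1$, $Cp\le n\le e^{cp}$, $k\ge(n/p)\log^2(k/\delta)$, and $\delta$ small but not exponentially small in $p$.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Search and recommendation systems store and exchange short codes of personal data vectors. Differential privacy (DP)~\citep{dwork2006calibrating} requires that a small change in the data have little effect on the distribution of what is released. It is usually enforced by perturbing the codes. But a code is already random and already discards information, which suggests a question.

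\begin{quote}
\emph{When does quantization alone make a random projection private, and how many bits can then be released?}
\end{quote}

\noindent \citet{li2023dp} argue that aggregating and taking signs protect privacy by themselves, and they design bit-flipping algorithms around this intuition. In this paper we ask what can be proved with no flipping at all. The projection matrix is then the only source of randomness, so we keep it secret.

\subsection{Random Projections (RP) with a Secret Matrix}

Let $U\in\R^{n\times p}$ be a database with rows (records) $u_1,\dots,u_n$, and let $W\in\R^{p\times k}$ have iid $N(0,1)$ entries. With $W$ public, the projection $UW$ is privatized by adding noise~\citep{kenthapadi2013privacy,li2023dp}. With $W$ secret, \citet{blocki2012johnson} showed that $UW$ is itself private if the least eigenvalue of $UU^T$ is large; see also \citet{sheffet2019old} and \citet{lev2026fast}. Results in the same spirit hold for cardinality sketches~\citep{smith2020flajolet,dickens2022order}.

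The eigenvalue condition forces $n\le p$ unless the data are modified first. This restriction is real: a linear relation among the records is inherited by their projections, and changing one of the records involved breaks it.

\subsection{Sign Random Projections (SignRP)}

SignRP, or SimHash~\citep{charikar2002similarity}, keeps only $\sign(UW)$. For a column $w$ of $W$ and vectors $u,v$ at angle $\theta$,
\begin{equation}\label{eq:collision}
\Pr\big(\sign(u^Tw)\ne\sign(v^Tw)\big)=\theta/\pi.
\end{equation}
Earlier private versions transform or flip the bits~\citep{riazi2016sublinear,fernandes2021locality,li2023dp}. Closest to our aim is iDP-SignRP of \citet{li2023dp}. It uses a public matrix and perturbs only those bits of the true record that a neighbor could change, so the mechanism is tuned to the data it protects.

For unperturbed signs, two guarantees follow from existing facts. One is post-processing of the result of \citet{blocki2012johnson}, which needs $n\le p$. The other comes from \eqref{eq:collision}: moving a record of norm $R$ by $\beta$ changes some bit with probability $O(k\beta/R)$, which says nothing once $k\ge R/\beta$. We know of no earlier guarantee outside these two ranges.

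\subsection{Privacy Through Quantization: Algorithms and Results}

A curator hashes a fixed database once and publishes the codes. The adversary knows both candidate databases in full, but does not know $W$. Our contributions are as follows.

\begin{itemize}
\item In Section~\ref{sec:main}, we prove that the unperturbed codes hide small changes to any record that is far from the span of every $m-1$ others, for $m\ge\log(3k/\delta)$. The price of replacing full linear independence by this sparse version is a factor $1+n/m$ in the two conditions \eqref{eq:cond} on $k$ and $\beta$. The result covers every scalar quantizer with finitely many levels. For bounded data with independent entries of constant variance, $m$ can be replaced by $p$.

\item In Section~\ref{sec:ptr}, we obtain standard DP by testing the assumption privately. The test enumerates subsets of records, and a database that fails it is not released.

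\item In Section~\ref{sec:lower}, we give an attack on every database with $n\ge8p$. It determines the capacity of a secret matrix for uniformly random data in $[-1,1]^p$. In the parameter range of Theorem~\ref{thm:sharp}, the total number of bits that can be released privately is
\[
nk\asymp\frac{\epsilon^2p^2}{\beta^2\log(1/\delta)}.
\]
\end{itemize}

For example, take such data with $\beta=\epsilon=1$, $\delta=p^{-10}$ and $n=p^{6/5}$. Then $k\asymp p^{4/5}/\log p$ exact signs per record are private, although changing one entry changes polynomially many of them. A single real-valued projection of the same data has no privacy.

The idea of the proof is that a projected value can move freely until it meets a threshold. This freedom acts like a random diagonal matrix added to $UU^T$, which we call the \emph{hidden ridge}. We use it to move $W$ slightly, so that the neighboring database produces exactly the same codes.

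\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. All records are nonzero. The letters $c$ and $C$ denote small and large positive absolute constants, whose values may change between statements.

\subsection{Differential Privacy and Individual Differential Privacy (iDP)}

For random outputs $Y,Y'$, write $Y\close Y'$ if $\Pr(Y\in O)\le e^\epsilon\Pr(Y'\in O)+\delta$ for every event $O$, and likewise with $Y,Y'$ exchanged. As in \citet{li2023dp}, two databases in $[-1,1]^{n\times p}$ are \emph{$\beta$-adjacent} if they differ in a single entry, by at most $\beta$.

\begin{definition}[\citealp{dwork2006calibrating,comas2017individual}]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-iDP at $U$ if $\mathcal M(U)\close\mathcal M(U')$ for every $U'$ adjacent to $U$. It is $(\epsilon,\delta)$-DP if this holds at every $U$.
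\end{definition}

Our mechanisms are fixed before the data are seen, and only the guarantee depends on $U$, as in per-instance DP~\citep{wang2019per}. Our upper bounds allow Euclidean changes, which include $\beta$-adjacency.

\subsection{Sparse Independence}

\begin{definition}\label{def:tau}
For a nonempty set of rows $T\subseteq[n]$ and an integer $m\ge1$, let $\tau_m(U,T)$ be the largest $\tau$ such that
\[
\|U^Tz\|\ge\tau\|z_T\|\quad\text{for all }z\in\R^n\text{ with at most }m\text{ nonzero entries}.
\]
\end{definition}

For $T=\{i\}$, this is the least distance from $u_i$ to a span of at most $m-1$ other records. It allows duplicates and any other dependencies among those other records. For $T=[n]$, it is the restricted least singular value of $U^T$. Both can be large when $n\gg p$. Always $\tau_m(U,T)\le\min_{j\in T}\|u_j\|$.

\section{Secret-SignRP: Privacy Without Noise}\label{sec:main}

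A \emph{quantizer with $B$ thresholds} is a function $Q$ on $\R$ that is constant on each interval of $\R\setminus\Theta$, where $|\Theta|=B\ge1$. It acts on matrices entrywise. SignRP is the case $\Theta=\{0\}$.

\begin{algorithm}[h]
\textbf{Input:} Database $U\in\R^{n\times p}$, number of projections $k$, quantizer $Q$ (by default, $\sign$)

Draw $W\in\R^{p\times k}$ with iid $N(0,1)$ entries

Return $Q(UW)$ and discard $W$
\caption{Secret-SignRP}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $0<\delta\le1/4$, $0<\epsilon\le\log(1/\delta)$, $\beta>0$ and $m\ge\log(3k/\delta)$. For a nonempty $T\subseteq[n]$, put $\tau=\tau_m(U,T)$, $R=\min_{j\in T}\|u_j\|$ and $N=1+Bn/m$. Suppose that
\begin{equation}\label{eq:cond}
kBN\beta^2\log(1/\delta)\le c\,\epsilon^2\tau R,\qquad N\beta\log(1/\delta)\sqrt{\log(k/\delta)}\le c\,\epsilon\tau.
\end{equation}
Then $Q(UW)\close Q(U'W)$ for every $U'$ that agrees with $U$ outside the rows $T$ and satisfies $\|U'-U\|_F\le\beta$.
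\end{theorem}

\begin{remark}
If \eqref{eq:cond} holds for every singleton $T$, Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-iDP at $U$. With $T=[n]$, the change may touch all rows. This covers the case where rows are items and one person contributes a column of norm at most $\beta$.
\end{remark}

For a single projection vector $w\sim N(0,I_p)$, define
\[
x=Uw,\qquad \xi_j=\dist(x_j,\Theta),\qquad X=\diag(\xi_1,\dots,\xi_n).
\]
The hidden ridge is $X^2$. Let $\Pi$ be the coordinate projection of $\R^n$ onto $T$. The theorem rests on two propositions: a lower bound on $UU^T+X^2$ implies privacy, and sparse independence implies such a bound.

\begin{proposition}\label{prop:transport}
Let $\epsilon,\delta$ be as in Theorem~\ref{thm:main}. Suppose that $U,U'$ agree outside $T$, that $\|U'-U\|_F\le\beta$, and that the rows in $T$ have norm at least $R$ in both. Let $\sigma>0$ satisfy
\begin{equation}\label{eq:ridge}
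\Pr\big(UU^T+X^2\succeq4\sigma^2\Pi\big)\ge1-\frac{\delta}{3k},
\end{equation}
\begin{equation}\label{eq:cond2}
kB\beta^2\log(1/\delta)\le c\,\epsilon^2\sigma R,\qquad \beta\log(1/\delta)\sqrt{\log(k/\delta)}\le c\,\epsilon\sigma.
\end{equation}
Then $Q(UW)\close Q(U'W)$.
\end{proposition}

\begin{proposition}\label{prop:ridge}
Let $\tau=\tau_m(U,T)>0$ and $r=\min\{1,m/(128Bn)\}$. With probability at least $1-e^{-m}$, we have $UU^T+X^2\succeq\frac13r^2\tau^2\Pi$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\sigma=r\tau/4$, so that $\sigma\ge\tau/(512N)$. Proposition~\ref{prop:ridge} gives \eqref{eq:ridge}. The second part of \eqref{eq:cond} gives $\beta\le\tau/2\le R/2$, so the rows of $U'$ in $T$ have norm at least $R/2$. For a small enough constant in \eqref{eq:cond}, condition \eqref{eq:cond2} holds with $R/2$ in place of $R$. Proposition~\ref{prop:transport} now applies.
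\end{proof}

\subsection{Moving the Projection Vector}

The proof uses a nonlinear change of variables for Gaussian measure, in the tradition of \citet{ramer1974nonlinear}. Its local norm is a variant of the Dikin norm from interior point methods. The Hilbert--Schmidt estimate, which removes all dependence on the dimension, is analogous to strong self-concordance~\citep{laddha2020strong}.

\begin{proof}[Proof of Proposition~\ref{prop:transport}]
Put $\Delta=U'-U$, $y=\Delta w$, $L=\log(3/\delta)$ and $y_0=\beta\big(1+\sqrt{2\log(3k/\delta)}\big)$. By \eqref{eq:cond2} we may assume
\begin{equation}\label{eq:y0}
\beta\le y_0\le\frac{\epsilon\sigma}{2000L}\le\frac{\sigma}{2000}.
\end{equation}
Let $\mathcal G$ be the event that $UU^T+X^2\succeq4\sigma^2\Pi$ and $\|y\|\le y_0$. The function $\|y\|$ is $\beta$-Lipschitz in $w$ and has mean at most $\beta$. Gaussian concentration and \eqref{eq:ridge} give $\Pr(\mathcal G^c)\le2\delta/(3k)$.

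Define $X'$ from $U'$ as $X$ is defined from $U$. We have $z^T(UU^T+X^2)z=\|(U^Tz,Xz)\|^2$. Replacing $U$ by $U'$, or $X$ by $X'$, changes $\|(U^Tz,Xz)\|$ by at most $y_0\|z_T\|$. Hence, on $\mathcal G$,
\[
U'U'^T+X^2\succeq2\sigma^2\Pi,\qquad UU^T+X'^2\succeq2\sigma^2\Pi,\qquad\|y\|\le y_0.
\]
These are the only properties of $\mathcal G$ used below, and they are symmetric in $U,U'$. It therefore suffices to prove one of the two privacy inequalities.

\vspace{0.1in}
\noindent\textbf{Step 1: a shift that preserves the codes.}
Work on the open set $\Omega=\{w:\xi_j>0\text{ for all }j\notin T\}$. It has full measure, and its components, which we call cells, are convex. On $\Omega$ define
\[
M=U'U'^T+X^2,\qquad S=(X^2+\sigma^2\Pi)^{1/2},\qquad \mu=\min_{\|z_T\|=1}z^TMz.
\]
The diagonal matrix $S$ is invertible. The block of $M$ outside $T$ is positive definite, and $\mu$ is the least eigenvalue of the corresponding Schur complement. So the minimum is attained and $\mu$ is locally Lipschitz. Where $\mu>0$, the matrix $M$ is invertible, and we set
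\[
\alpha=M^{-1}y,\qquad V_0=-U'^T\alpha.
\]
Let $[\,\cdot\,]_0^1$ denote clipping to $[0,1]$, and define
\[
\chi=\big[\mu/\sigma^2-1\big]_0^1\cdot\big[2-\|y\|/y_0\big]_0^1,\qquad V=\chi V_0,
\]
with $V=0$ where $\mu\le\sigma^2$. The vector field $V$ is locally Lipschitz on $\Omega$.

Put $\gamma_1=\|S^{-1}y\|\le\|y\|/\sigma$ and $\gamma_2=\|S^{-1}\Delta\|_F\le\beta/\sigma$. Where $\mu\ge\sigma^2$, we have both $M\succeq X^2$ and $M\succeq\sigma^2\Pi$, and therefore
\begin{equation}\label{eq:MS}
M\succeq S^2/2,\qquad\|X\alpha\|\le\|M^{-1/2}y\|\le\sqrt2\,\gamma_1.
\end{equation}
On $\mathcal G\cap\Omega$ we have $\chi=1$, so
\[
U'(w+V)=x+y-(M-X^2)\alpha=x+X^2\alpha.
\]
By \eqref{eq:y0} and \eqref{eq:MS}, $|\xi_j\alpha_j|\le1/2$. Thus coordinate $j$ differs from $x_j$ by at most $\xi_j/2$ and crosses no threshold. We have shown that
\begin{equation}\label{eq:same}
Q\big(U'(w+V(w))\big)=Q(Uw)\quad\text{on }\mathcal G\cap\Omega.
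\end{equation}

\vspace{0.1in}
\noindent\textbf{Step 2: the shift and its derivative are small.}
Give $\R^p$ the Hilbert norm $\|v\|_w^2=\|v\|^2+\|S^{-1}U'v\|^2$, which depends continuously on $w\in\Omega$. Let $\|\cdot\|_{HS}$ be the Hilbert--Schmidt norm of an operator on this space. Since $\beta\le\sigma$,
\begin{equation}\label{eq:SU}
\|S^{-1}Uv\|\le2\|v\|_w.
\end{equation}
Consider a point with $\mu>\sigma^2$, and let $A=U'^TM^{-1}S$. By \eqref{eq:MS}, $\|A\|\le\|M^{-1/2}S\|\le\sqrt2$. Also
\[
S^{-1}U'A=I-(S^{-1}X)(XM^{-1/2})(M^{-1/2}S)
\]
has norm at most $1+\sqrt2$. Hence $\|Ab\|_w\le3\|b\|$ for all $b\in\R^n$. In particular, $V_0=-AS^{-1}y$ satisfies $\|V_0\|_w\le3\gamma_1$.

Almost everywhere, the derivative of $\xi_j$ in direction $v$ is $\pm(Uv)_j$, with a sign that does not depend on $v$. Differentiating $M\alpha=y$ gives
\[
(DV_0)v=-A\Big(S^{-1}\Delta v-2\diag(\pm\xi_j\alpha_j)\,S^{-1}Uv\Big).
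\]
The diagonal matrix has Frobenius norm $\|X\alpha\|$. By \eqref{eq:MS} and \eqref{eq:SU},
\[
\|DV_0\|_{HS}\le3\big(\gamma_2+4\sqrt2\,\gamma_1\big)\le3\gamma_2+17\gamma_1.
\]
Next let $z$ attain the minimum defining $\mu$, at a point where $\mu$ and $M$ are differentiable. The function $z^TMz-\mu$ is nonnegative and vanishes there, so
\[
|\partial_v\mu|=|z^T(\partial_vM)z|\le2\sum_jz_j^2\xi_j|(Uv)_j|\le4\|v\|_w\,z^TS^2z\le8\mu\|v\|_w.
\]
The first factor of $\chi$ varies only where $\sigma^2\le\mu\le2\sigma^2$, and the second is $(\beta/y_0)$-Lipschitz. So $|\partial_v\chi|\le17\|v\|_w$. The product rule adds to $\chi DV_0$ a rank-one term of norm at most $51\gamma_1$. Since $DV=0$ almost everywhere on $\{V=0\}$, we obtain, almost everywhere on $\Omega$,
\begin{equation}\label{eq:kappa}
\max\big\{\|V\|_w,\|DV\|_{HS}\big\}\le\kappa:=68(\gamma_1+\gamma_2)\,\mathbf 1\{\|y\|\le2y_0\}\le\kappa_0:=\frac{204\,y_0}{\sigma}.
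\end{equation}
The bound on $\|V\|_w$ holds everywhere on $\Omega$.

To bound $\E\kappa^2$, fix $j\in T$. Write $\Delta_j$ for row $j$ of $\Delta$ and $\varphi_j$ for the density of $x_j$. Since $(x_j,y_j)$ is Gaussian, $\E[y_j^2\mid x_j]\le\|\Delta_j\|^2\max\{1,x_j^2/\|u_j\|^2\}$. Moreover
\[
\max\Big\{1,\frac{t^2}{\|u_j\|^2}\Big\}\varphi_j(t)\le\frac1{\sqrt{2\pi}R},\qquad\int_\R\frac{dt}{\dist(t,\Theta)^2+\sigma^2}\le\frac{B\pi}\sigma.
\]
Summing over $j\in T$ shows that $\E\gamma_1^2$ and $\E\gamma_2^2$ are at most $2B\beta^2/(\sigma R)$. By \eqref{eq:cond2} and \eqref{eq:y0},
\begin{equation}\label{eq:budget}
48kL\,\E\kappa^2\le\epsilon^2,\qquad\kappa_0\le\frac\epsilon{8L}.
\end{equation}

\vspace{0.1in}
\noindent\textbf{Step 3: change of variables.}
For $|t|\le1/(2\kappa_0)$, let $\Psi_t(w)=w+tV(w)$. We claim that $\Psi_t$ is a homeomorphism of each cell onto itself.

By \eqref{eq:kappa}, $\|tV\|\le1/2$, and $|u_j^T(tV)|\le\xi_j/2$ for $j\notin T$. So $\Psi_t$ maps each cell into itself, and changes each such $\xi_j$ by a factor in $[1/2,3/2]$. It follows that preimages of compact subsets of the cell are compact. Near any point $w_0$, continuity of the local norm shows that $tV$ is $3/4$-Lipschitz for $\|\cdot\|_{w_0}$, so $\Psi_t$ is a local homeomorphism. A proper local homeomorphism of a cell is a covering map. The cell is convex, so the covering has one sheet. This proves the claim.

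Let $\varphi$ be the $N(0,I_p)$ density, and put $J_t(w)=|\det D\Psi_t(w)|\,\varphi(\Psi_t(w))/\varphi(w)$. The change of variables formula for locally Lipschitz bijections gives
\begin{equation}\label{eq:cov}
\E\big[g(\Psi_t(w))J_t(w)\big]=\E g(w)\quad\text{for all measurable }g\ge0.
\end{equation}
By Schur's inequality, the complex eigenvalues $\zeta_i$ of $t\,DV$ satisfy $\sum_i|\zeta_i|^2\le t^2\kappa^2\le1/4$. We also have $|\log(1+\zeta)-\zeta|\le|\zeta|^2$ for $|\zeta|\le1/2$, and $\|V\|\le\kappa$. With $Z=\tr DV-w^TV$, it follows that
\begin{equation}\label{eq:linear}
|\log J_t-tZ|\le2t^2\kappa^2.
\end{equation}

\vspace{0.1in}
\noindent\textbf{Step 4: the privacy loss.}
Let $\lambda=2L/\epsilon$. Then $\lambda\ge1$, and $\lambda\kappa_0\le1/4$ by \eqref{eq:budget}. Applying \eqref{eq:linear} at $t=1$ and at $t=-2\lambda$,
\[
-\lambda\log J_1\le-\lambda Z+2\lambda\kappa^2\le\tfrac12\log J_{-2\lambda}+6\lambda^2\kappa^2.
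\]
By \eqref{eq:cov}, $\E J_{-2\lambda}=1$. The Cauchy--Schwarz inequality, and $e^a\le1+2a$ on $[0,1]$, give
\[
\E J_1^{-\lambda}\le\big(\E e^{12\lambda^2\kappa^2}\big)^{1/2}\le\exp\big(12\lambda^2\E\kappa^2\big).
\]
Let $\ell$ be the sum of $\log J_1$ over the $k$ independent columns of $W$. By Markov's inequality and \eqref{eq:budget},
\[
\Pr(\ell<-\epsilon)\le\exp\big(-\lambda\epsilon+12k\lambda^2\E\kappa^2\big)\le e^{-L}=\delta/3.
\]
Finally, apply $\Psi_1$ to each column. All columns lie in $\mathcal G$ except with probability at most $2\delta/3$. By \eqref{eq:same} and \eqref{eq:cov}, every event $O$ satisfies
\[
\Pr\big(Q(UW)\in O\big)\le\delta+e^\epsilon\,\E\big[\mathbf 1\{Q(U'\Psi_1(W))\in O\}\,e^\ell\big]=\delta+e^\epsilon\Pr\big(Q(U'W)\in O\big).\qedhere
\]
\end{proof}

\subsection{The Size of the Hidden Ridge}

Only records projected close to a threshold can make the ridge small. Counting them is not enough, because a large cluster of similar records may approach a threshold together. We instead weight sets of records by volume, which discounts such clusters. The identity \eqref{eq:dpp} below is known from determinantal sampling~\citep{mutny2020convergence,derezinski2020improved}; we include its short proof.

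Fix $0<r\le1$ and a vector $w$ with all $\xi_j>0$, as holds almost surely. For $J\subseteq[n]$, let $G_J$ be the Gram determinant of the vectors $b_j=ru_j/\xi_j$, $j\in J$, with $G_\emptyset=1$. Write $E_J=\spn\{u_j:j\in J\}$. For $F\subseteq[n]$, let $\mathcal D_F$ be the distribution on subsets $J\subseteq F$ with probabilities proportional to $G_J$.

\begin{lemma}\label{lem:dpp}
For every $F\subseteq[n]$ and $h\in\R^p$,
\begin{equation}\label{eq:dpp}
\min_{z\in\R^F}\Big\{\Big\|h+\sum_{j\in F}z_ju_j\Big\|^2+\frac1{r^2}\sum_{j\in F}\xi_j^2z_j^2\Big\}=\E_{J\sim\mathcal D_F}\dist(h,E_J)^2.
\end{equation}
For $j\in K\subseteq[n]$, let $d_{K,j}=\dist(u_j,E_{K\cap[j-1]})$. For an integer $q\ge1$, define
\[
Y_q=\sum_{|K|=q}\ \prod_{j\in K}\frac{r^2d_{K,j}^2}{\xi_j^2+r^2d_{K,j}^2}.
\]
Then $\mathcal D_F(|J|\ge q)\le Y_q$ for every $F$, and $\E_wY_q\le(4Brn/q)^q$.
\end{lemma}

\begin{proof}
Let $H=I+\sum_{j\in F}b_jb_j^T$. The minimum in \eqref{eq:dpp} is a ridge regression with value $h^TH^{-1}h$. The Cauchy--Binet formula gives $\det H=\sum_{J\subseteq F}G_J$. Applying it again with $h$ as an extra vector gives
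\[
(1+h^TH^{-1}h)\det H=\det(H+hh^T)=\sum_{J\subseteq F}G_J\big(1+\dist(h,E_J)^2\big),
\]
which proves \eqref{eq:dpp}.

Now take $j\in K\subseteq F$, and let $K'=K\cap[j-1]$. If $K'\subseteq J$ and $j\notin J$, then $G_{J\cup\{j\}}\le G_J\,r^2d_{K,j}^2/\xi_j^2$. Summing over such $J$ and rearranging,
\[
\mathcal D_F(K'\cup\{j\}\subseteq J)\le\frac{r^2d_{K,j}^2}{\xi_j^2+r^2d_{K,j}^2}\,\mathcal D_F(K'\subseteq J).
\]
Iterating over $j\in K$ and taking a union bound over $K$ gives $\mathcal D_F(|J|\ge q)\le Y_q$.

A product in $Y_q$ vanishes if some $d_{K,j}=0$. Otherwise, given $(x_i)_{i\in K'}$, the variable $x_j$ is Gaussian with standard deviation $d=d_{K,j}$. The conditional mean of its factor is at most
\[
\frac{B}{\sqrt{2\pi}\,d}\int_\R\frac{r^2d^2}{t^2+r^2d^2}\,dt=Br\sqrt{\pi/2}.
\]
This does not depend on $d$, which is why no assumption on the records is needed. Hence $\E Y_q\le\binom nq(Br\sqrt{\pi/2})^q\le(4Brn/q)^q$.
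\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ridge}]
Let $q=\lfloor m/2\rfloor+1$, so that $m/2\le q\le m$ and $2(q-1)\le m$. By Lemma~\ref{lem:dpp},
\[
\Pr(Y_q\ge2^{-q})\le(8Brn/q)^q\le8^{-m/2}\le e^{-m}.
\]
Assume $Y_q<2^{-q}$, and let $T_0=\{j\in T:\xi_j\le r\tau\}$. If $T_0$ contained a set $K$ of size $q$, Definition~\ref{def:tau} would give $d_{K,j}\ge\tau$ for all $j\in K$, and so $Y_q\ge2^{-q}$. Hence $|T_0|\le q-1$.

Given $z\in\R^n$, apply \eqref{eq:dpp} with $F=[n]\setminus T_0$ and $h=\sum_{j\in T_0}z_ju_j$. With $\mathcal D_F$-probability at least $1/2$ we have $|J|\le q-1$. In that case $|J\cup T_0|\le m$, so $\dist(h,E_J)\ge\tau\|z_{T_0}\|$. Since $r\le1$,
\[
z^T(UU^T+X^2)z\ge r^2\,\E_{J\sim\mathcal D_F}\dist(h,E_J)^2\ge\tfrac12r^2\tau^2\|z_{T_0}\|^2.
\]
The left side is also at least $z^TX^2z\ge r^2\tau^2\|z_{T\setminus T_0}\|^2$. Averaging these two bounds with weights $2/3$ and $1/3$ completes the proof.
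\end{proof}

\subsection{Databases with Independent Entries}

Identity \eqref{eq:dpp} only needs a record to be far from \emph{most} sparse spans. For random data this saves a union bound and lets us replace $m$ by $p$. The means below are arbitrary, so the data may be clustered.

\begin{theorem}\label{thm:random}
Let the entries of $U$ be independent, take values in $[-1,1]$, and have variance at least $\nu^2$. Let $\epsilon,\delta$ be as in Theorem~\ref{thm:main}, with $\log(k/\delta)\le c\nu^2p$. Suppose that \eqref{eq:cond} holds with $\tau=R=\nu\sqrt p$ and $N=1+Bn/p$. Then, with probability at least $1-ne^{-c\nu^2p}$ over $U$, we have $Q(UW)\close Q(U'W)$ for every $U'$ obtained by moving one row by at most $\beta$. In particular, Algorithm~\ref{alg:main} is then $(\epsilon,\delta)$-iDP at $U$.
\end{theorem}

\begin{proof}
We first bound the distance to a fixed subspace $E$ of dimension at most $p/2$, following \citet{tao2006random}. The function $f=\dist(u_i,E)$ is convex and $1$-Lipschitz in $u_i$, and $\E f^2\ge\nu^2p/2$. The inequality of \citet{talagrand1996new} states that $\Pr(|f-\operatorname{med}f|\ge t)\le4e^{-t^2/16}$. It implies $\operatorname{med}f\ge\nu\sqrt{p/2}-8$. Our assumptions make $\nu^2p$ large, so for an absolute constant $0<c_1\le1/4$,
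\begin{equation}\label{eq:distance}
\Pr\big(\dist(u_i,E)<\nu\sqrt p/2\big)\le\omega^2,\qquad\text{where }\omega=e^{-c_1\nu^2p}.
\end{equation}
Taking $E=\{0\}$, all rows have norm at least $\nu\sqrt p/2$ except with probability $n\omega^2$.

Fix $i$ and condition on nonzero values of the other rows. Let $F=[n]\setminus\{i\}$, $q=\lceil p/2\rceil$ and $r=\min\{1,p/(24Bn)\}$. Call $J$ bad if $\dist(u_i,E_J)<\nu\sqrt p/2$. The distribution $\mathcal D_F$ does not depend on $u_i$, so Lemma~\ref{lem:dpp} and \eqref{eq:distance} give
\[
\E_{u_i}\E_w\mathcal D_F(J\text{ bad})\le3^{-q}+\omega^2\le2\omega^2.
\]
Except with probability $2\omega$ over $u_i$, we thus have $\E_w\mathcal D_F(J\text{ bad})\le\omega$. For such $u_i$, we have $\mathcal D_F(J\text{ bad})\le1/2$ except with probability $2\omega\le\delta/(3k)$ over $w$. Then \eqref{eq:dpp}, with $h=z_iu_i$, gives
\[
z^T(UU^T+X^2)z\ge\tfrac18r^2\nu^2p\,z_i^2\quad\text{for all }z\in\R^n.
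\]
So \eqref{eq:ridge} holds with $T=\{i\}$ and $\sigma=r\nu\sqrt p/6\ge\nu\sqrt p/(144N)$. Proposition~\ref{prop:transport} applies with norm bound $\nu\sqrt p/4$. A union bound over $i$ finishes the proof.
\end{proof}

\subsection{Comparison: Removing Quantization, Secrecy or Independence}

\noindent\textbf{Without quantization.} Suppose $u_i=\sum_{j\ne i}z_ju_j$. The rows of $UW$ always satisfy the same relation. After any change to $u_i$ alone, they almost surely violate it. So no guarantee with $\delta<1$ holds, even for $k=1$. This applies to all but at most $p$ records of any database.

\vspace{0.1in}
\noindent\textbf{Without secrecy or independence.} Suppose a change turns $u_i$ by an angle $\theta$. If $W$ is public, or if $u_i$ has an exact duplicate, the adversary knows what the bits of $u_i$ should be. By \eqref{eq:collision}, unperturbed SignRP then needs $\delta\ge1-(1-\theta/\pi)^k$.

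\section{PTR-SignRP: Standard DP by Propose-Test-Release}\label{sec:ptr}

Sparse independence of the whole database has low sensitivity, so the propose-test-release method of \citet{dwork2009differential} applies. We compute $\tau_m$ by enumerating sets of at most $m$ rows, and make no claim of efficiency.

\begin{algorithm}[h]
\textbf{Input:} Database $U$, quantizer $Q$, public parameters $k,m,\tau_0,\beta,\epsilon,\delta$

Compute $\hat\tau=\tau_m(U,[n])+\mathrm{Laplace}(\beta/\epsilon)$

If $\hat\tau\ge\tau_0+(\beta/\epsilon)\log(1/\delta)$, return the output of Algorithm~\ref{alg:main}; otherwise return $\bot$
\caption{PTR-SignRP}\label{alg:ptr}
\end{algorithm}

\begin{theorem}
Let $\epsilon,\delta,m,N$ be as in Theorem~\ref{thm:main}, and suppose that \eqref{eq:cond} holds with $\tau=R=\tau_0$. Then Algorithm~\ref{alg:ptr} is $(2\epsilon,\delta)$-DP, even if all pairs with $\|U-U'\|_F\le\beta$ count as adjacent. If $\tau_m(U,[n])\ge\tau_0+2(\beta/\epsilon)\log(1/\delta)$, it returns the exact codes with probability at least $1-\delta$.
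\end{theorem}

\begin{proof}
The value $\tau_m(U,[n])$ is a minimum of $\|U^Tz\|$ over a fixed set of unit vectors. Its sensitivity is therefore at most $\beta$, and the test is $\epsilon$-DP. We bound the probability of an event under $U$ by its probability under a neighbor. If $\tau_m(U,[n])\ge\tau_0$, Theorem~\ref{thm:main} applies, and composing it with the test gives the bound with $(2\epsilon,\delta)$. Otherwise $U$ passes the test with probability at most $\delta/2$, which gives the bound with $(\epsilon,\delta)$. The last claim is the Laplace tail bound.
\end{proof}

\section{Lower Bounds: How Many Signs Can Be Released}\label{sec:lower}

In this section $Q=\sign$. The attack predicts the bit of one record from the bits of the others. The prediction is rarely wrong, so a small shift in the frequency of its errors is easy to detect.

\subsection{An Attack on Every Database}

\begin{theorem}\label{thm:lower}
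Let $p\ge2$, and let $U$ be any database with $n\ge8p$. At least half of the indices $i$ have the following property. For every $0<\beta\le R:=\|u_i\|$, one can move $u_i$ by Euclidean distance $\beta$ to obtain a database $U'$ such that, if $\sign(UW)\close\sign(U'W)$ with $\epsilon\le1$ and $0<\delta\le c\min\{\epsilon^2,\beta/R\}$, then:
\begin{enumerate}
\item $(n/p)\beta\le96R$;
\item if $k\ge(n/p)\log(1/\delta)$, then $k(n/p)\beta^2\log(1/\delta)\le C\epsilon^2R^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part 2 is the first condition of \eqref{eq:cond} with $N=n/p$ and $\tau=R$. For constant $\epsilon$, part 1 is the second condition, up to logarithmic factors.
\end{remark}

Write $s=\sign(Uw)$ and $s'=\sign(U'w)$ for one column of the output. The following lemma is proved in Appendix~\ref{app:test}.

\begin{lemma}\label{lem:test}
Let $U,U'$ differ only in row $i$. Let $\hat s$ and $s^\circ$ be signs determined by $(s_j)_{j\ne i}$, with
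\[
\Pr(s_i\ne\hat s)\le\eta\le1/4,\qquad\big|\Pr(s_i'=s^\circ)-\Pr(s_i=s^\circ)\big|\ge2d.
\]
Suppose that $\sign(UW)\close\sign(U'W)$ with $\epsilon\le1$ and $0<\delta\le\min\{c\epsilon^2,d/2\}$. Then $d\le6\eta$. If also $k\eta\ge\log(1/\delta)$, then $kd^2\log(1/\delta)\le C\epsilon^2\eta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The patterns $\sign(Uw)$ with no zero projection form a subset of $\{\pm1\}^n$ of VC dimension at most $p$. Join two patterns if they differ in one coordinate. By \citet{haussler1994predicting}, this graph has an orientation with all out-degrees at most $p$.

Given $(s_j)_{j\ne i}$, either one pattern is possible or two are, joined by an edge. Let $\hat s_i$ be bit $i$ of the unique pattern, or of the head of that edge. Each error corresponds to an edge leaving $s$, so $\sum_i\Pr(s_i\ne\hat s_i)\le p$. Hence at least half of the indices satisfy
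\begin{equation}\label{eq:loo}
\Pr(s_i\ne\hat s_i)\le\eta:=2p/n.
\end{equation}
Fix such an $i$, another record $u_l$, and a plane containing $u_i$ and $u_l$. Add to $u_i$ a vector of length $\beta$ in this plane, orthogonal to $u_i$. This turns $u_i$ by $\theta=\arctan(\beta/R)\in[\pi\beta/(4R),\pi/4]$. Turn it toward $u_l$ if their angle is at least $\pi/2$, and away from $u_l$ otherwise. Their angle changes by exactly $\theta$. By \eqref{eq:collision}, Lemma~\ref{lem:test} applies with $s^\circ=s_l$ and $d=\beta/(8R)$, and it gives both conclusions.
\end{proof}

\subsection{The Threshold for Uniform Data}

For uniformly random data the attack can be carried out by changing a single entry. The upper and lower bounds then match under $\beta$-adjacency. The proof is in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
Let the entries of $U$ be iid uniform on $[-1,1]$. Assume $0<\beta\le1$, $0<\epsilon\le1$ and
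\[
Cp\le n\le e^{cp},\qquad k\ge\frac np\log^2\frac k\delta,\qquad ke^{-cp}\le\delta\le c\min\Big\{\epsilon^2,\frac\beta{\sqrt p}\Big\}.
\]
With probability at least $0.9$ over $U$, the following hold under $\beta$-adjacency.
\begin{enumerate}
\item If $\beta^2nk\log(1/\delta)\le c\,\epsilon^2p^2$, then Secret-SignRP is $(\epsilon,\delta)$-iDP at $U$.
\item If $\beta^2nk\log(1/\delta)\ge C\epsilon^2p^2$, then it is not.
\end{enumerate}
\end{theorem}

\section{Conclusion}

A secret real-valued projection protects a record only if that record lies outside the span of all the others. After quantization, it is enough to stay away from the span of any few others, provided the number of bits and the size of the change obey \eqref{eq:cond}. This gives a rigorous form, for a secret matrix, to the intuition of \citet{li2023dp} that signs supply privacy of their own. For uniform data it also identifies, up to constants, how many bits one matrix can safely produce.

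\vspace{0.1in}
\noindent The guarantee concerns records fixed before the matrix is drawn, and does not cover an adversary who can have adaptively chosen vectors hashed. It certifies unmodified codes, and we do not claim that they estimate angles better than longer codes with added noise. Finally, Theorem~\ref{thm:lower} shows that databases with many more than $pR/\beta$ records cannot be protected in this way against Euclidean changes of size $\beta$. It remains open to find an efficient test with the reach of Algorithm~\ref{alg:ptr}, and to treat sparse or Rademacher projection matrices.

\appendix

\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}

We use the reverse Chernoff bound of \citet{klein2015number}: if $a,\zeta\in(0,1/2]$ and $\zeta^2ak\ge3$, then
\[
\Pr\big(\mathrm{Binomial}(k,a)\ge(1+\zeta)ak\big)\ge\exp(-9\zeta^2ak).
\]

\begin{proof}
Under either database,
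\[
\Pr(s_i=s^\circ)-\Pr(\hat s=s^\circ)=\Pr(s_i\ne\hat s,\ s_i=s^\circ)-\Pr(s_i\ne\hat s,\ s_i\ne s^\circ).
\]
The term $\Pr(\hat s=s^\circ)$ is the same for both. So one of the two events on the right has probabilities $a$ under $U$ and $a'$ under $U'$ with $a\le\eta$ and $|a'-a|\ge d$. Privacy of the first column gives $a'\le3\eta+\delta$. Thus $d\le3\eta+d/2$, which is the first claim.

Let $d_0=d/6\le\eta$. In each column, let $b$ be the indicator of this event, and output $1$ with probability
\[
\eta+(b-a)\frac{d_0}{2|a'-a|}\in[0,1].
\]
This post-processing produces iid Bernoulli variables, with mean $\eta$ under $U$ and $\eta\pm d_0/2$ under $U'$. Call the two means $a_0<a_1$, so that $\eta\le a_1\le3\eta/2$. Let $P_0,P_1$ be the corresponding laws of the sum $Y$ of the $k$ variables. The function $\log(P_1(Y)/P_0(Y))$ is affine in $Y$, with slope at least $\log(a_1/a_0)\ge d_0/(3\eta)$. Its value at $Y=ka_1$ is a relative entropy, and so is nonnegative.

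Put $L=\frac12\log(1/\delta)$. We have $L\ge27$ for small $c$, and $ka_1\ge2L$ by assumption. The reverse Chernoff bound with $\zeta^2=L/(9ka_1)$ shows that the event $O=\{Y\ge ka_1+\frac13\sqrt{ka_1L}\}$ has $P_1(O)\ge\sqrt\delta$. On $O$, the log-likelihood ratio is at least $\Lambda=\frac19d_0\sqrt{kL/\eta}$. Hence
\[
P_1(O)\le e^\epsilon P_0(O)+\delta\le e^{\epsilon-\Lambda}P_1(O)+\delta.
\]
If $\Lambda\ge2\epsilon$, then $\delta\ge(1-e^{-\epsilon})\sqrt\delta\ge\epsilon\sqrt\delta/2$, contradicting $\delta\le c\epsilon^2$. So $\Lambda<2\epsilon$, which is the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
For part 1, apply Theorem~\ref{thm:random} with $B=1$, $\nu^2=1/3$ and $N\le2n/p$. The hypothesis of part 1 gives the first condition of \eqref{eq:cond}. It also gives the second, because $k\ge(n/p)\log^2(k/\delta)$ implies
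\[
N^2\beta^2\log^2(1/\delta)\log(k/\delta)\le4k(n/p)\beta^2\log(1/\delta)\le4c\,\epsilon^2p.
\]
The assumptions force $p$ to be large and $n\le e^{cp}$, so the failure probability is below $0.01$.

For part 2 we use three standard facts.
\begin{itemize}
\item A homogeneous halfspace that agrees with a target halfspace on $n-1$ iid points in $\R^p$ has expected disagreement with it at most $C(p/n)\log(n/p)$, for $n\ge8p$~\citep{blumer1989learnability}.
\item Under an isotropic log-concave distribution, the disagreement of two homogeneous halfspaces is at least $c$ times the angle between their normals~\citep{balcan2013active}.
\item One-dimensional marginals of such a distribution have density at most $1$~\citep{lovasz2007geometry}.
\end{itemize}
The last two apply to $\sqrt3\,u_i$.

Let $\hat w^{(i)}$ be the maximum-margin unit vector consistent with the bits $(s_l)_{l\ne i}$ of the other records. For fixed $w$, the first two facts give
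\[
\E_U\big\|\hat w^{(i)}-w/\|w\|\big\|\le\zeta:=C(p/n)\log(n/p).
\]
For a pair $(i,j)$, let $U'$ be the $\beta$-adjacent database in which $u_{ij}$ is replaced by $u_{ij}-\beta\sign(u_{ij})$. Let $A_{ij}$ be the event that $s_i'\ne s_i$, and let $F_{ij}$ be the event that $\sign(\hat w^{(i)}_j)\ne\sign(w_j)$, with $\sign(0)=1$.

The event $A_{ij}$ implies $|u_i^Tw|\le\beta|w_j|$. Given $w$ and the other records, which determine $F_{ij}$, the third fact bounds its probability over $u_i$ by $4\beta|w_j|/\|w\|$. Also, by the Cauchy--Schwarz inequality,
\[
\sum_{j=1}^p\mathbf 1_{F_{ij}}\frac{|w_j|}{\|w\|}\le\sqrt p\,\big\|\hat w^{(i)}-w/\|w\|\big\|.
\]
So the average of $\Pr_w(A_{ij}\cap F_{ij})$ over all pairs has expectation at most $4\beta\zeta/\sqrt p$. With probability at least $0.95$ over $U$, this average is at most $80\beta\zeta/\sqrt p$. At least half of the rows satisfy \eqref{eq:loo}. Hence some pair $(i,j)$ satisfies both \eqref{eq:loo} and $\Pr_w(A_{ij}\cap F_{ij})\le160\beta\zeta/\sqrt p$.

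By \eqref{eq:distance}, all rows have norm at least $2$ with probability at least $0.99$. The sine of the angle between $u_i$ and the changed row $u_i'$ is then
\[
\frac{\beta\sqrt{1-u_{ij}^2/\|u_i\|^2}}{\|u_i'\|}\ge\frac{\beta}{2\sqrt p},
\]
so $\Pr_w(A_{ij})\ge\beta/(2\pi\sqrt p)$ by \eqref{eq:collision}. On $A_{ij}$, the new bit equals $-\sign(u_{ij})\sign(w_j)$. Take $s^\circ=-\sign(u_{ij})\sign(\hat w^{(i)}_j)$, which for fixed $U$ is determined by the other bits. Once $n/p$ exceeds a large constant,
\[
\Pr_w(s_i'=s^\circ)-\Pr_w(s_i=s^\circ)=\Pr_w(A_{ij})-2\Pr_w(A_{ij}\cap F_{ij})\ge\frac{\beta}{8\sqrt p}.
\]
Apply Lemma~\ref{lem:test} with $d=\beta/(16\sqrt p)$ and $\eta=2p/n$. It shows that $(\epsilon,\delta)$-iDP at $U$ forces $\beta^2nk\log(1/\delta)<C\epsilon^2p^2$. The three failure probabilities sum to less than $0.1$.
\end{proof}

\end{document}
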